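# Cost-independent worst-case distributions in minimax stochastic programs

Claude

*Autonomous unpublished manuscript*

A minimax stochastic program becomes an ordinary one if a single distribution is the worst for all convex costs. We study when this happens for classes defined by $K$ continuous moment functions on a convex body $\Omega\subset\mathbb R^m$. If it happens at one interior moment value, then $\Omega$ is a polytope with at most $K+1$ vertices. For convex moment functions it happens at such a value exactly when they span, with the constants, the linear splines of a triangulation. If it happens on a set of moment values of positive measure, differentiable moment functions force a simple polytope, and polynomial ones force a product of simplices.

We also prove lower bounds for approximations valid at all interior moment values. On a polytope with $H>K$ vertices, the best attainable factor for nonnegative convex costs is exactly $\lceil H/(K+1)\rceil$. On the unit cube with the normalized $\ell_1$ norm, a fixed additive error $\varepsilon\in(0,\frac12)$ for 1-Lipschitz convex costs takes $2^{(1-h(\varepsilon))m+o(m)}$ moments, where $h$ is the binary entropy.

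## 1. Introduction

A stochastic program needs a probability distribution, whereas the data often supply only a range $\Omega\subset\mathbb R^m$ and a few moments of the random coefficients $\omega$. The minimax approach then solves

$$\min_{x\in\mathcal X}\ \max_{P\in\mathcal P_y}E_Pf(x,\omega),\tag{1}$$

where $\mathcal P_y$ consists of the distributions on $\Omega$ such that

$$E_Pg_k(\omega)=y_k,\qquad k=1,\dots,K.\tag{2}$$

We consider costs convex in $\omega$, such as linear recourse costs with random right-hand sides. Sometimes one distribution $P^*\in\mathcal P_y$ solves the inner problem for all such costs. We call it *universal*. Problem (1) is then an ordinary stochastic program under $P^*$.

Dupačová [6] uses such distributions to obtain explicit minimax objectives and to study their stability (Examples 2.2, 2.8 and 3.4 there). She remarks that they are exceptional. Our aim is to determine how far these examples can be extended by choosing other supports and other moment functions.

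The following cases are known; see [15] for a recent survey of the related bounds.

- $\Omega$ is an interval or a simplex and the mean is prescribed. This is the Edmundson–Madansky bound [14].
- $\Omega$ is an interval, and the mean and the mean absolute deviation are prescribed [2]. Independence of the cost is central to the applications in [7, 18].
- $\Omega$ is a rectangle and all expectations of products of distinct components are prescribed [8]. This covers independent components with given means. Products of simplices and partitions into such cells are treated in [9].

These are sufficient conditions. The only converse we know concerns first moments: by the Choquet–Meyer theorem [17], every mean admits a universal distribution exactly when $\Omega$ is a simplex. The closest quantitative work is [1], which compares the worst case under given marginals with the product distribution and shows that the ratio can be exponential. Our lower bounds allow arbitrary continuous moment functions and an arbitrary substitute distribution on $\Omega$.

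In Section 2 we prove that a universal distribution at an interior moment value requires a polytope with at most $K+1$ vertices. We then characterize the convex, differentiable and polynomial cases, the last two apart from moment values confined to a hyperplane. Section 3 deals with distributions that are only nearly the worst, and Section 4 with moment inequalities, unimodality and decisions.

## 2. Universal distributions under moment conditions

### 2.1. *Basic assumptions and a general restriction*

The following assumption is in force throughout.

**Assumption 2.1** The set $\Omega\subset\mathbb R^m$ is compact and convex with nonempty interior. The mapping $g=(g_1,\dots,g_K)$ is continuous on $\Omega$, and $\mathcal Y:=\operatorname{conv}g(\Omega)$ has nonempty interior.

The space $V:=\operatorname{span}\{1,g_1,\dots,g_K\}$ then has dimension $K+1$. We suppress the decision $x$ and write, for continuous $f:\Omega\to\mathbb R$,

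$$U(f,y):=\max_{P\in\mathcal P_y}E_Pf.$$

All costs below are continuous. A *hinge* is a function $(a_0+a^\top z)^+$. Hinges are the random terms of simple recourse and of the CVaR of a portfolio.

**Definition 2.2:** A distribution $P^*\in\mathcal P_y$ is *universal* if $E_{P^*}f=U(f,y)$ for all convex $f$. It is *weakly universal* if this holds for all hinges, and hence for all sums of hinges.

**Example 2.3** A *barycentric system* with a finite set of nodes $S\subset\Omega$ is a family of continuous functions $\lambda_s\ge0$, $s\in S$, such that

$$\sum_s\lambda_s(z)=1,\qquad \sum_s\lambda_s(z)s=z\quad\forall z\in\Omega,\qquad\lambda_s(s)=1.\tag{3}$$

Suppose that these functions span $V$. Then $P^*=\sum_s(E_P\lambda_s)\delta_s$ is the same for all $P\in\mathcal P_y$ and belongs to $\mathcal P_y$. It is universal, because $f\le\sum_sf(s)\lambda_s$ for convex $f$.

One such system consists of the hat functions of a triangulation of a polytope. They span its *linear splines*, the continuous functions affine on each simplex. Another, on a product of simplices, is the *product system*, obtained by multiplying one barycentric coordinate from each factor. Together they give the cases listed in Section 1.

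We need three elementary facts. The second is the usual duality for moment problems [11].

**Lemma 2.4:**

*(a) For every compact $C\subset\operatorname{int}\mathcal Y$ there is $c>0$ such that, for all $y\in C$ and $z\in\Omega$, some $P\in\mathcal P_y$ has $P(\{z\})\ge c$.*

*(b) For $y\in\operatorname{int}\mathcal Y$ and continuous $f$ there is $v\in V$ with $v\ge f$ and $E_Pv=U(f,y)$ for all $P\in\mathcal P_y$. Thus $v=f$ on the support of every maximizing distribution.*

*(c) For distinct exposed points $z_1,\dots,z_n$ of $\Omega$ there are hinges $f_i$ with $f_i(z_i)=1$ and $\sum_if_i\le1$ on $\Omega$.*

**Proof:** (a) For small $c$, the point $y'=(y-cg(z))/(1-c)$ lies in $\mathcal Y$ for all $y\in C$ and $z\in\Omega$. Take $c\delta_z+(1-c)P'$ with $P'\in\mathcal P_{y'}$.

(b) The concave function $U(f,\cdot)$ has a supergradient $d$ at $y$. Put $v(z)=U(f,y)+d^\top(g(z)-y)$. Then $v(z)\ge U(f,g(z))\ge f(z)$.

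(c) Choose $a_i$ so that $z_i$ is the unique maximizer of $a_i^\top z$ on $\Omega$, and put $f_i(z)=(1+a_i^\top(z-z_i)/t)^+$. These functions are at most 1 on $\Omega$. By compactness, their supports in $\Omega$ are disjoint for small $t>0$. □

**Theorem 2.5:** *Let $P^*$ be weakly universal at some $y\in\operatorname{int}\mathcal Y$. Then it is the only such distribution at $y$. Its support $S$ is finite, the points $g(s)$, $s\in S$, are affinely independent, and $\Omega=\operatorname{conv}S$. In particular, $\Omega$ is a polytope whose number of vertices $H$ satisfies*

$$K\ge H-1.$$

*Conversely, on every polytope there are $H-1$ moment functions for which every $y\in\mathcal Y$ admits a universal distribution.*

**Proof:** Every continuous function of $a^\top z$ is a uniform limit of linear combinations of hinges. The functions $\exp(a^\top z)$ span a dense subspace of $C(\Omega)$ by the Stone–Weierstrass theorem, and therefore so do the hinges. This proves uniqueness.

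We next use the perturbation argument of Douglas [5]. Let $b$ be bounded and measurable with $E_{P^*}(bv)=0$ for all $v\in V$. For small $t$, both measures $(1\pm tb)P^*$ belong to $\mathcal P_y$. Maximality gives $E_{P^*}(bf)=0$ for every hinge $f$, so $b=0$ almost surely. Thus

$$b\mapsto\big(E_{P^*}b,\ E_{P^*}(bg)\big)\in\mathbb R^{K+1}$$

is injective on $L^\infty(P^*)$. Hence $S$ has at most $K+1$ points and the vectors $(1,g(s))$ are linearly independent.

If $z\in\Omega\setminus\operatorname{conv}S$, some hinge $f$ vanishes on $S$ and is positive at $z$. Lemma 2.4(a) then gives $U(f,y)>0=E_{P^*}f$, a contradiction.

For the converse, triangulate $\Omega$ without new vertices and apply Example 2.3. □

On a rectangle, therefore, the number $2^m-1$ of moments used in [8] cannot be reduced by any choice of continuous moment functions. On an ellipsoid of dimension at least two, no finite number suffices.

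### 2.2. *Choice of the moment functions*

Standard facts about polytopes used below can be found in [25].

#### 2.2.1. *Convex functions*

Dispersion is commonly measured by expectations of convex functions. Here a single moment value determines the whole structure.

**Theorem 2.6:** *Let $g_1,\dots,g_K$ be convex. The following statements are equivalent.*

*(a) Some $y\in\operatorname{int}\mathcal Y$ admits a universal distribution.*

*(b) Every $y\in\mathcal Y$ admits a universal distribution.*

*(c) $\Omega$ is a polytope and $V$ is the space of linear splines of a triangulation of $\Omega$, possibly with additional vertices.*

**Proof:** By Example 2.3, only the implication from (a) to (c) needs proof. Let $P^*$ be universal at $y\in\operatorname{int}\mathcal Y$, with support $S$ as in Theorem 2.5. Put $G=\sum_kg_k$ and

$$\widehat G(z)=\min\Big\{\sum_{s\in S}\beta_sG(s):\ \beta\ge0,\ \sum_s\beta_s=1,\ \sum_s\beta_ss=z\Big\}.\tag{4}$$

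This function is convex and piecewise linear on $\Omega$. Convexity of $G$ gives $\widehat G\ge G$, with equality on $S$. For every $P\in\mathcal P_y$,

$$E_P\widehat G\le E_{P^*}\widehat G=E_{P^*}G=E_PG.$$

By Lemma 2.4(a), $\widehat G=G$ everywhere.

Let $\beta$ be optimal in (4). The numbers $\sum_s\beta_sg_k(s)-g_k(z)$ are nonnegative and sum to zero, so

$$g(z)=\sum_s\beta_sg(s).$$

Consequently $\mathcal Y$ is the simplex $\operatorname{conv}g(S)$, and $|S|=K+1$. The optimal $\beta=\beta(z)$ is unique and is an affine function of $g(z)$. Since $\beta(s)$ is the unit vector at $s$, the functions $\beta_s(\cdot)$ form a basis of $V$.

The lower faces of $\operatorname{conv}\{(s,G(s)):s\in S\}$ project onto a polyhedral subdivision of $\Omega$. Any probability vector carried by the points of $S$ that lift to one lower face is optimal in (4) for its barycentre. Uniqueness forces these points to be affinely independent. The subdivision is thus a triangulation with vertex set $S$, and the $\beta_s$ are its hat functions. □

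For $m=1$, condition (c) says that $V$ is spanned by $1$, $z$ and functions $|z-t_j|$. If the mean and one nonaffine convex dispersion function are prescribed, that function must be a multiple of some $|z-t|$ plus an affine term. In this sense the Ben-Tal–Hochman bound [2] is the only one of its kind.

#### 2.2.2. *Differentiable and polynomial functions*

We call $g$ differentiable if it has a first-order expansion relative to $\Omega$ at every point of $\Omega$, the boundary included. A polytope is *simple* if every vertex lies on exactly $m$ edges or, equivalently, on exactly $m$ facets. Let $\mathcal Y^*$ be the set of $y\in\operatorname{int}\mathcal Y$ that admit a weakly universal distribution.

**Theorem 2.7:** *Let $g$ be differentiable, and suppose that $\mathcal Y^*$ is not contained in a hyperplane.*

*(a) The set $\Omega$ is a simple polytope, $K=H-1$, and $V$ is spanned by a barycentric system whose nodes are the vertices. In particular, every $y\in\mathcal Y$ admits a universal distribution.*

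*(b) If the $g_k$ are polynomials, then $\Omega$ is affinely equivalent to a product of $q$ simplices of positive dimension, for some $q\ge1$. The largest degree of the $g_k$ is at least $q$. If it equals $q$, then $V$ is spanned by the product system.*

*Every simple polytope occurs in (a), and every product of simplices occurs in (b).*

**Proof:** (a) Let $P^*$ be weakly universal at $y\in\mathcal Y^*$. By Theorem 2.5, $\Omega$ is a polytope and all its vertices are atoms of $P^*$. Suppose that an atom $s$ is not a vertex. Then $s\pm\tau e\in\Omega$ for some unit vector $e$ and all small $\tau>0$. Apply Lemma 2.4(b) to $|e^\top(z-s)|$, which is a sum of two hinges. We get $v\in V$ with $v(s)=0$ and $v(s\pm\tau e)\ge\tau$, contrary to differentiability.

The support of $P^*$ is therefore the vertex set $S$, whatever $y\in\mathcal Y^*$ is. Hence $\mathcal Y^*\subset\operatorname{conv}g(S)$. By the hypothesis and Theorem 2.5, $g(S)$ is an affine basis of $\mathbb R^K$. So $K=H-1$, and $V$ has a basis $\lambda_s$, $s\in S$, with $\lambda_s(t)=\delta_{st}$ for $t\in S$. Clearly $\sum_s\lambda_s=1$.

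Lemma 2.4(b) now gives

$$\sum_sf(s)\lambda_s\ge f\quad\text{on }\Omega\quad\text{for every hinge }f.\tag{5}$$

The hinges of Lemma 2.4(c) show that $\lambda_s\ge0$. An affine function agrees on $\Omega$ with a hinge after a constant is added. Thus (5) holds for each affine function and for its negative, which completes the proof of (3).

By (3), $\lambda_s$ vanishes on each face not containing $s$. On an edge, the two remaining functions are the ordinary barycentric coordinates. If $t,t'$ are neighbours of a vertex $s$, it follows that

$$\nabla\lambda_t(s)^\top(t'-s)=\delta_{tt'}.$$

The edge directions at $s$ are linearly independent, so $\Omega$ is simple.

(b) For a facet $F$, let $\sigma_F$ be the affine function that vanishes on $F$ and maps $\Omega$ onto $[0,1]$. Suppose that $0<\sigma_F(s)<1$ at a vertex $s$. Then some neighbour $t$ has $\sigma_F(t)>\sigma_F(s)$. The polynomial $\lambda_s+\lambda_t$ equals 1 on the edge $[s,t]$, hence on the whole line through it. It vanishes on $F$, hence on the whole hyperplane $\sigma_F=0$. But this line meets this hyperplane. We conclude that every $\sigma_F$ takes only the values 0 and 1 at the vertices.

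Fix a vertex and use the functions $\sigma_F$ of its $m$ facets as coordinates $z_1,\dots,z_m$. The vertex becomes the origin, and its neighbours become the unit vectors $e_j$. Every other facet has

$$\sigma_F(z)=1-\sum_{j\in B_F}z_j,\qquad B_F=\{j:e_j\in F\}.$$

The vertex $e_j$ lies on $m-1$ coordinate facets and on exactly one other facet. The sets $B_F$ therefore partition $\{1,\dots,m\}$, and $\Omega$ is a product of simplices, one for each $B_F$.

If there are $q$ factors, a vertex $s$ misses exactly $q$ facets. The polynomial $\lambda_s$ vanishes on their hyperplanes, so it is divisible by $\prod_{F\not\ni s}\sigma_F$. This product has degree $q$ and equals 1 at $s$. Both assertions about the degree follow.

It remains to show that all cases occur. Products of simplices are covered by Example 2.3. For a simple polytope with facet inequalities $n_F^\top z\le b_F$, put

$$w_s(z)=\big|\det(n_F)_{F\ni s}\big|\prod_{F\not\ni s}(b_F-n_F^\top z).$$

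These weights satisfy $\sum_sw_s(z)(s-z)=0$; see [22, 23]. They are nonnegative on $\Omega$, and $w_s(t)=0$ for vertices $t\ne s$. Moreover, $w_s(z)>0$ if $s$ is a vertex of the smallest face containing $z$. Hence the functions $w_s/\sum_tw_t$ are smooth on $\Omega$ and form a barycentric system. □

The obstruction to polynomial coordinates on a general polygon goes back to Wachspress [21]. The passage from a simple polytope with 0/1 vertices to a product of simplices is also covered by [10].

The hypothesis on $\mathcal Y^*$ is needed. On $[0,1]$ take $g(z)=(z,\ z(1-z)(2z-1))$. The two-point Edmundson–Madansky distribution is universal whenever $y_2=0$, although $K>H-1$.

**Example 2.8** Let the $g_k$ be polynomials of degree at most two, and let $\mathcal Y^*$ have positive measure. Then $q\le2$. If $q=2$, the prescribed information consists exactly of the means and all cross moments between the two factors. If $q=1$, it consists of the means alone. Indeed, the difference between $\lambda_s$ and the corresponding affine barycentric coordinate is then a quadratic form in these coordinates. It vanishes on every edge, so it is zero.

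#### 2.2.3. *Lipschitz functions*

In the preceding cases the scenarios do not move when $y$ changes. A local version of this property needs only Lipschitz continuity.

**Theorem 2.9:** *Let $g$ be Lipschitz and let $C\subset\operatorname{int}\mathcal Y$ be compact. Then one finite set supports all weakly universal distributions with moment values in $C$.*

**Proof:** Let $s$ be an atom of such a distribution. The function $\|z-s\|_1$ is a sum of hinges. Lemma 2.4(b) gives $v_s\in V$ with $v_s(z)\ge\|z-s\|_1$ and $v_s(s)=0$. By Lemma 2.4(a), $0\le v_s\le D_1/c$, where $D_1$ is the $\ell_1$ diameter of $\Omega$.

For two different atoms $s,t$, possibly belonging to different moment values,

$$(v_s-v_t)(t)-(v_s-v_t)(s)\ge2\|s-t\|_1.$$

Thus the $v_s$ form a bounded subset of $V$ and are 2-separated in the Lipschitz seminorm. This seminorm is continuous on the finite-dimensional space $V$, so there are finitely many of them. □

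**Example 2.10** For every $\gamma\in(0,1)$ we construct three $\gamma$-Hölder moment functions on $[0,1]$ such that every interior $y$ admits a universal distribution, but the conclusion of Theorem 2.9 fails. In particular, not all universal distributions come from barycentric systems.

Put $p=1/\gamma$, $\varphi(\theta)=|\theta|^p$ and $\Theta=\{0\}\cup\{\pm2^{-j}:j\ge0\}$. Distinct $\theta,\theta'\in\Theta$ satisfy $|\theta-\theta'|\ge\frac12\max(|\theta|,|\theta'|)$. Strict convexity, homogeneity and compactness give $\kappa\in(0,1]$ such that, for all these pairs,

$$\varphi(\theta')-\varphi(\theta)-\varphi'(\theta)(\theta'-\theta)\ge\kappa\max(|\theta|,|\theta'|)^p.\tag{6}$$

Let $s(\theta)=\frac12+\frac\kappa6\operatorname{sgn}(\theta)|\theta|^p\in[\frac13,\frac23]$. The right-hand side of (6) is at least $3|s(\theta')-s(\theta)|$.

Take $g_1(z)=z$. Let $(g_2,g_3)$ equal $e^{-\varphi(\theta)}(1,\theta)$ at $s(\theta)$, vanish at 0 and 1, and be affine on the gaps of $E=\{0,1\}\cup s(\Theta)$. These functions are $\gamma$-Hölder and satisfy Assumption 2.1.

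Let $u\not\equiv0$ be concave and nonnegative on $[0,1]$. Since $u(z)/z$ is nonincreasing and $u(z)/(1-z)$ is nondecreasing, $\ln u$ is 3-Lipschitz on $[\frac13,\frac23]$. By (6), the function $\varphi(\theta)+\ln u(s(\theta))$ has a supporting affine minorant at each point of $\Theta$. Hence

$$\Phi_u(\theta):=e^{\varphi(\theta)}u(s(\theta))$$

is the restriction of a convex function to $\Theta$. Its linear interpolation on $[-1,1]$, again denoted by $\Phi_u$, is convex.

For $y\in\operatorname{int}\mathcal Y$ we have $y_2>0$ and $\bar\theta:=y_3/y_2\in[-1,1]$. Let $\pi$ be the distribution with mean $\bar\theta$ on the nearest points of $\Theta$ on either side, with $\pi=\delta_{\bar\theta}$ if $\bar\theta\in\Theta$. Define

$$\mu=y_2\sum_\theta\pi(\theta)e^{\varphi(\theta)}\delta_{s(\theta)}.$$

Given $P\in\mathcal P_y$, move the mass of each gap of $E$ to its endpoints, keeping its mean. The result $P'$ belongs to $\mathcal P_y$. The weights $w(\theta)=P'(\{s(\theta)\})e^{-\varphi(\theta)}/y_2$ have sum 1 and mean $\bar\theta$. By Jensen's inequality,

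$$E_Pu\ge E_{P'}u\ge y_2\sum_\theta w(\theta)\Phi_u(\theta)\ge y_2\Phi_u(\bar\theta)=\int u\,d\mu.\tag{7}$$

The choices $u=z$ and $u=1-z$ show that

$$p_1=y_1-\int z\,d\mu\ge0,\qquad p_0=1-y_1-\int(1-z)\,d\mu\ge0.$$

Thus $P^*=\mu+p_0\delta_0+p_1\delta_1$ belongs to $\mathcal P_y$. Every convex cost is an affine function minus a concave $u$ with $u(0)=u(1)=0$, so (7) shows that $P^*$ is universal.

Finally, $g_3$ takes both signs, so some interior moment value has $y_3=0$. In each of its neighbourhoods, $\bar\theta=2^{-j}$ occurs for all large $j$. This gives infinitely many atoms $s(2^{-j})$.

## 3. Approximately universal distributions

We now ask whether fewer moments suffice when the distribution need only be nearly the worst. The case $K=0$ of no moment conditions is allowed.

Our tool is Tverberg's theorem [20]: any list of at least $(r-1)(K+1)+1$ points of $\mathbb R^K$ can be split into $r$ parts whose convex hulls have a common point. It was used in a similar way, to produce states with equal expectations, in the construction of quantum codes [12].

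**Lemma 3.1:** *Let $z_1,\dots,z_n\in\Omega$ and $r=\lceil n/(K+1)\rceil$. There are a partition $A_1,\dots,A_r$ of $\{1,\dots,n\}$ and distributions $P_j$ on $\{z_i:i\in A_j\}$ with the following property. For every $\theta\in(0,1)$, some $y\in\operatorname{int}\mathcal Y$ satisfies*

$$U(f,y)\ge\theta E_{P_j}f\quad\text{for all }j\text{ and all continuous }f\ge0.$$

**Proof:** Tverberg's theorem for the points $g(z_i)$ gives the partition and distributions $P_j$ with a common moment vector $\bar y$. Choose $y^0\in\operatorname{int}\mathcal Y$ and $P^0\in\mathcal P_{y^0}$. The point $y=\theta\bar y+(1-\theta)y^0$ is interior, and $\theta P_j+(1-\theta)P^0\in\mathcal P_y$ for all $j$. □

### 3.1. *Relative error*

Let $\rho(g)$ be the infimum of the numbers $\rho$ such that every $y\in\operatorname{int}\mathcal Y$ admits $Q\in\mathcal P_y$ with

$$U(f,y)\le\rho E_Qf\quad\text{for all convex }f\ge0.\tag{8}$$

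**Theorem 3.2:** *(a) If $\Omega$ is a polytope with $H>K$ vertices, then the minimum over all choices of $K$ moment functions is*

$$\min_g\rho(g)=\Big\lceil\frac H{K+1}\Big\rceil.$$

*(b) If $\Omega$ is not a polytope, then (8) fails for every finite $\rho$, every $y\in\operatorname{int}\mathcal Y$ and every $Q$.*

*Both lower bounds remain valid if only hinges are tested and $Q$ may be any distribution on $\Omega$.*

**Proof:** (a) Put $r=\lceil H/(K+1)\rceil$. Apply Lemmas 2.4(c) and 3.1 to the vertices $z_1,\dots,z_H$. If $Q$ satisfies (8) at the resulting $y$, then

$$\rho\ge\rho\sum_iE_Qf_i\ge\sum_iU(f_i,y)\ge\theta\sum_{j=1}^r\sum_{i\in A_j}P_j(\{z_i\})=\theta r.$$

Letting $\theta\to1$ gives $\rho(g)\ge r$.

To attain this value, take a barycentric system whose nodes are the vertices. Split the vertices into nonempty groups $S_0,\dots,S_K$ of size at most $r$, and put $g_k=\sum_{s\in S_k}\lambda_s$ for $k\ge1$. With $y_0=1-\sum_{k\ge1}y_k$, let $Q$ give mass $y_k/|S_k|$ to each point of $S_k$. Then $Q\in\mathcal P_y$. For $P\in\mathcal P_y$ and convex $f\ge0$,

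$$E_Pf\le\sum_s(E_P\lambda_s)f(s)\le\sum_{k=0}^Ky_k\sum_{s\in S_k}f(s)\le rE_Qf.$$

(b) Exposed points are dense among extreme points [19, Theorem 18.6], so $\Omega$ has infinitely many. Choose $n$ of them. Parts (a) and (c) of Lemma 2.4 give hinges with $\sum_if_i\le1$ and $U(f_i,y)\ge c$, where $c>0$ does not depend on $n$. Thus (8) would imply $\rho\ge nc$ for all $n$. □

In particular, with only one moment fewer than the $H-1$ of Theorem 2.5, the best factor is already 2.

### 3.2. *Absolute error*

Fix any norm on $\mathbb R^m$ and let $D$ be the diameter of $\Omega$. Denote by $K(\varepsilon)$ the least number of moment functions for which every $y\in\operatorname{int}\mathcal Y$ admits $Q\in\mathcal P_y$ with

$$U(f,y)\le E_Qf+\varepsilon\quad\text{for all 1-Lipschitz convex }f.\tag{9}$$

Denote by $N(\varepsilon)$ the least size of a set $T\subset\Omega$ such that every point of $\Omega$ is at distance less than $\varepsilon$ from $\operatorname{conv}T$. The next theorem shows that a free choice of moments saves little over approximating $\Omega$ by a polytope with fixed scenarios.

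**Theorem 3.3:** *For all $\varepsilon,\eta>0$ we have $K(\varepsilon)+1\le N(\varepsilon)$ and*

$$N(\varepsilon+2\eta)\le\Big\lceil\big(K(\varepsilon)+1\big)\Big(1+\frac\varepsilon\eta\Big)\,m\ln\Big(1+\frac{2D}\eta\Big)\Big\rceil.\tag{10}$$

*Inequality (10) remains valid if $Q$ in (9) may be any distribution on $\Omega$.*

**Proof:** Let $T$ attain $N(\varepsilon)$. For each $z_0\in\Omega$ choose a probability vector on $T$ whose barycentre is at distance less than $\varepsilon$ from $z_0$. If $z_0\in T$, choose the unit vector at $z_0$. The same vector works on a neighbourhood of $z_0$, which we take disjoint from $T\setminus\{z_0\}$. A partition of unity combines these vectors into continuous functions $\lambda_t\ge0$ with

$$\sum_t\lambda_t=1,\qquad\lambda_t(t)=1,\qquad\Big\|z-\sum_t\lambda_t(z)t\Big\|<\varepsilon.$$

Use all but one of them as moment functions. Then $Q=\sum_t(E_P\lambda_t)\delta_t$ is the same for all $P\in\mathcal P_y$ and belongs to $\mathcal P_y$. It satisfies (9), because $f\le\sum_tf(t)\lambda_t+\varepsilon$. This proves the first inequality.

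Now suppose that (9) can be achieved with $K$ moment functions. Put $\tau=\varepsilon+\eta$ and $\kappa=\eta/(\tau(K+1))$. For $a$ of dual norm 1, choose a maximizer $z_a$ of $a^\top z$ on $\Omega$ and define the cap

$$C_a=\{z\in\Omega:a^\top(z_a-z)<\tau\}.$$

We claim that for any $n$ such caps, some point belongs to at least $\kappa n$ of them. Apply Lemma 3.1 to the corresponding points $z_{a_1},\dots,z_{a_n}$ and put

$$f_j(z)=\max_{i\in A_j}\big(\tau-a_i^\top(z_{a_i}-z)\big)^+.$$

These functions are convex and 1-Lipschitz. They satisfy $E_{P_j}f_j=\tau$ and $f_j\le\tau\sum_{i\in A_j}1_{C_{a_i}}$. For the distribution $Q$ associated with the moment value of Lemma 3.1, inequality (9) yields

$$\tau E_Q\sum_{i=1}^n1_{C_{a_i}}\ge\sum_{j=1}^rE_Qf_j\ge r(\theta\tau-\varepsilon).$$

Letting $\theta\to1$, we see that the largest number of caps containing a common point is at least $r\eta/\tau\ge\kappa n$. The claim follows.

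We finish with the greedy covering argument [13]; for covering methods in polytope approximation see [3]. By the usual volume estimate, the dual unit sphere has an $(\eta/D)$-net $\mathcal A$ with $|\mathcal A|\le(1+2D/\eta)^m$. Repeatedly choose a point that belongs to at least a fraction $\kappa$ of the caps $C_a$, $a\in\mathcal A$, not yet met. After at most $\lceil\kappa^{-1}m\ln(1+2D/\eta)\rceil$ steps we have a set $T$ meeting all of them.

Let $z\in\Omega\setminus\operatorname{conv}T$. By separation, some $b$ of dual norm 1 satisfies $\operatorname{dist}(z,\operatorname{conv}T)=\min_{t\in T}b^\top(z-t)$. Choose $a\in\mathcal A$ within $\eta/D$ of $b$, and $t\in T\cap C_a$. Then

$$b^\top(z-t)\le a^\top(z_a-t)+\eta<\varepsilon+2\eta.$$

This proves (10). □

In the following two examples the theorem gives the exact exponential rate.

**Example 3.4** Let $\Omega=[0,1]^m$ with the norm $\frac1m\|\cdot\|_1$, and fix $0<\varepsilon<\frac12$. With $h(\varepsilon)=-\varepsilon\log_2\varepsilon-(1-\varepsilon)\log_2(1-\varepsilon)$,

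$$\lim_{m\to\infty}\tfrac1m\log_2K(\varepsilon)=1-h(\varepsilon).\tag{11}$$

It suffices to prove this for $N(\varepsilon)$: in Theorem 3.3, first let $m\to\infty$ and then $\eta\to0$.

The distance from a fixed vertex $s$ is affine on the cube, so $\operatorname{dist}(s,\operatorname{conv}T)=\operatorname{dist}(s,T)$. For a uniformly random vertex $s$, any $t\in\Omega$ and $\xi=\ln((1-\varepsilon)/\varepsilon)$, convexity gives $Ee^{-\xi|s_j-t_j|}\le(1+e^{-\xi})/2$. By Markov's inequality,

$$\Pr\{\|s-t\|_1<\varepsilon m\}\le\Big(e^{\xi\varepsilon}\,\frac{1+e^{-\xi}}2\Big)^m=2^{-(1-h(\varepsilon))m}.$$

Hence $N(\varepsilon)\ge2^{(1-h(\varepsilon))m}$.

Conversely, each vertex is at distance less than $\varepsilon$ from $B=\sum_{j<\varepsilon m}\binom mj=2^{h(\varepsilon)m+o(m)}$ vertices. The greedy argument covers all vertices with at most $\lceil2^mB^{-1}m\ln2\rceil$ such balls. Their centres form an admissible set $T$, because the distance from $\operatorname{conv}T$ is convex. This proves (11).

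**Example 3.5** Let $\Omega$ be the unit ball of the Euclidean norm, and fix $0<\varepsilon<1$. A set $T$ is admissible exactly when $\max_{t\in T}a^\top t>1-\varepsilon$ for all unit vectors $a$. Its points may be moved to the sphere. So $N(\varepsilon)$ is the least number of open caps of angular radius $\phi=\arccos(1-\varepsilon)$ covering the sphere, which is $(\sin\phi)^{-m+o(m)}$ by [24]. As above,

$$\lim_{m\to\infty}\tfrac1m\ln K(\varepsilon)=-\tfrac12\ln(2\varepsilon-\varepsilon^2).$$

*Remark 1:* The moment functions constructed in this section need not determine the mean. Prescribing the mean as well can only decrease $U$. The same $Q$ then still satisfies (8) or (9), although it may no longer belong to the class.

## 4. Extensions

Replace (2) by $E_Pg\in C$, where $C$ meets $\operatorname{int}\mathcal Y$. This covers moment inequalities such as those in [4]. If one member of this class is the worst for all hinges, then $\Omega$ is still a polytope with at most $K+1$ vertices. Indeed, that member is weakly universal at its own moment value, and the bound on its support in Theorem 2.5 did not use interiority. The equality $\Omega=\operatorname{conv}S$ only requires that each point of $\Omega$ carry mass under some member of the class.

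Unimodality, the additional information considered in [6], does not remove the restriction either. Fix $M\in\Omega$ and $\alpha>0$. Following [16], consider the distributions of $M+R(\zeta-M)$, where $\zeta$ takes values in $\Omega$ and $R$ is independent of $\zeta$ with density $\alpha t^{\alpha-1}$ on $(0,1)$. Put $f^*(z)=Ef(M+R(z-M))$, and impose (2) with $y\in\operatorname{int}\operatorname{conv}g^*(\Omega)$.

Suppose that one member of this class is the worst for all hinges. The transform $f\mapsto f^*$ is continuous on $C(\Omega)$ and maps the polynomials onto themselves. The transformed hinges therefore span a dense subspace, and the proof of Theorem 2.5 shows that $\zeta$ has a support $S$ of at most $K+1$ points. A hinge that vanishes on $\operatorname{conv}(S\cup\{M\})$ and is positive at some $z\in\Omega$ would have $f^*=0$ on $S$ and $f^*(z)>0$. This contradicts Lemma 2.4(a) for $g^*$. Thus $\Omega$ is a polytope with at most $K+2$ vertices.

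Finally, the lower bounds of Section 3 apply to decisions as well as to values.

**Example 4.1** Let $Q$ be chosen without knowledge of the cost, and suppose that $f$ violates (8) for some $\rho\ge1$. Choose $c$ with $E_Qf<c<U(f,y)/\rho$, and consider the cost

$$xf(\omega)+(1-x)c,\qquad x\in[0,1].$$

The unique optimal decision under $Q$ is $x=1$. Its worst-case cost exceeds $\rho c$, whereas the minimax value is $c$. If $f$ violates (9), the choice $E_Qf<c<U(f,y)-\varepsilon$ gives in the same way an excess cost larger than $\varepsilon$.

## 5. Conclusions

On a compact convex support and at interior moment values, a cost-independent worst-case distribution requires a polytope and at least $H-1$ moments. Convex moment functions lead only to linear splines. Outside a hyperplane of moment values, polynomial ones lead only to products of simplices. On the cube, exponentially many moments are still needed if one accepts, uniformly in the moment values, a fixed factor or a fixed normalized error below $\frac12$.

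The lower bounds do not cover narrower families of costs, such as the separable ones in [6]. We have also not classified all continuous moment functions with universal distributions; Example 2.10 shows that they go beyond barycentric systems. Another open question is the exact factor in Theorem 3.2 when the mean must be among the prescribed moments.
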